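# Lifted Mirror Averaging and the Limits of Linear Gossip in Non-Euclidean Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean distributed optimization, Chebyshev acceleration lowers the cost of averaging over a network with spectral gap $\gamma$ from $\gamma^{-1}$ to $\gamma^{-1/2}$ rounds, whatever the dimension and the network size. We determine what happens in the $\ell_p$ geometry of Bregman methods. If nodes combine dual vectors linearly, as mirror averaging does, the optimal cost is $\Theta_p(\gamma^{-\theta})$ with $\theta=\pi/(2\pi-2\arcsin(2/p-1))$. This exceeds $1/2$ for every $1<p<2$. We then break this barrier with a nonlinear averaging step that sends three vectors per message. It reaches accuracy $\varepsilon$ in $\lceil\frac{p}{p-1}\gamma^{-1/2}\ln(8/\varepsilon)\rceil$ rounds, which in high dimension is optimal among all protocols up to an absolute constant.

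## I. Introduction

Consider a connected undirected network $\mathcal G=(\mathcal V,\mathcal E)$ whose $m$ nodes jointly solve

$$
\underset{x\in\mathcal X}{\text{minimize}}\quad F(x)=\frac1m\sum_{i\in\mathcal V}f_i(x),\tag{1}
$$

where $\mathcal X\subset\mathbb R^n$ is convex and only node $i$ knows the convex function $f_i$.

Distributed dual averaging [3] and the Bregman parallel direction method of multipliers (BPDMM) [2] adapt to the shape of $\mathcal X$ through a mirror map. Yu and Açıkmeşe [1] added random node selection to BPDMM in order to reach larger networks. Their mirror map is strongly convex in an $\ell_p$ norm, so the vectors that the nodes average are naturally measured in $\ell_q$, where $1/p+1/q=1$. Their analysis, however, measures disagreement in the Euclidean norm.

The theory of optimal network dependence is also Euclidean. Scaman et al. [4], [5] identified $\gamma^{-1/2}$ as the optimal factor and attained it with Chebyshev polynomials. Recent methods rest on the same Euclidean contraction [6], or spend logarithmically more communication to control the dimension [7].

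We ask whether network acceleration survives the change of geometry, with bounds independent of $m$ and $n$. The core task is to estimate the mean of vectors with $\|c_i\|_q\le1$, up to average $\ell_q$ error $\varepsilon$. The table lists the two standard bounds and our answer.

| Scheme | Rounds |
|---|---|
| Plain gossip | $O(q\gamma^{-1}\ln(1/\varepsilon))$ |
| Chebyshev gossip and norm comparison | $O(\gamma^{-1/2}\ln(\min\{m,n\}/\varepsilon))$ |
| Best linear scheme, fixed $\varepsilon\le1/5$ (Theorem 3) | $\Theta_p(\gamma^{-\theta})$ |
| Best protocol, large $n$ (Theorems 1 and 2) | $\Theta(q\gamma^{-1/2}\ln(1/\varepsilon))$ |

The linear lower bound is of the span type used in [4], [5], so it allows coefficients that depend on all the data. Outside Hilbert space, the span restriction therefore costs a power of $1/\gamma$. To our knowledge, neither the exponent $\theta$ nor this separation was known.

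By the second row, the separation is at most logarithmic in $m$ and $n$. It concerns large, well-connected networks such as hypercubes, where that logarithm erases the entire gain from acceleration.

Several tools come from earlier work. The angle $\arcsin(2/p-1)$ governs the analyticity of symmetric Markov semigroups [8], [9]. The growth of polynomials near a corner goes back to Szegő [10]. Eskenazis and Ivanisvili [11] combined these two subjects to study low-degree functions on the cube. Our linear filter uses Faber polynomials and resolvent bounds, as in [12]. Our lift is related to Matoušek's use of the Mazur map [13], to interpolation with Hilbert space [14], and to approximate factorization norms [15]. Unlike the Mazur map, it allows the arithmetic mean to be recovered after averaging.

Section II fixes notation and Section III describes the method. Section IV states the upper and lower bounds, Section V gives examples, and Section VI concludes.

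## II. Preliminaries and Background

### A. Notation

We write $u[l]$ for the $l$-th entry of $u$, and $F^\star$ for the optimal value of (1). For $c=(c_i)_{i\in\mathcal V}$, let

$$
\bar c=\frac1m\sum_i c_i,\qquad |||c|||_q=\Big(\frac1m\sum_i\|c_i\|_q^q\Big)^{1/q}.
$$

We call $y=(y_i)$ an *$\varepsilon$-average of $c$ in $\ell_q$* if $|||y-\bar c|||_q\le\varepsilon|||c|||_q$. Throughout,

$$
\sigma=1-\frac2q,\qquad \alpha=\arcsin\sigma,\qquad \theta=\frac{\pi}{2(\pi-\alpha)}.
$$

### B. Mirror maps

Let $\phi:\mathcal X\to[0,R^2]$ be continuous and $1$-strongly convex in the $\ell_p$ norm. For $\rho>0$, define

$$
\Pi(c)=\operatorname*{argmin}_{x\in\mathcal X}\ \langle c,x\rangle+\rho\phi(x).
$$

We use two standard facts [3]. First, $\|\Pi(c)-\Pi(c')\|_p\le\|c-c'\|_q/\rho$. Second, if $\|g^t\|_q\le1$ for all $t$, then for every $x\in\mathcal X$,

$$
\sum_{t=0}^{T-1}\Big\langle g^t,\Pi\Big(\sum_{s<t}g^s\Big)-x\Big\rangle\le\rho R^2+\frac{T}{2\rho}.\tag{2}
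$$

On the unit $\ell_p$ ball, the *standard mirror map* is $\phi(x)=\|x\|_p^2/(2(p-1))$.

### C. Graphs and averaging

In one round, each node exchanges messages with its neighbors. After $r$ rounds, the output of node $i$ can depend only on the data of nodes $j$ with graph distance $d(i,j)\le r$. A *protocol* is any rule with this property. It may know the graph, use shared randomness, and send unlimited messages. A *span scheme* is a protocol whose outputs satisfy

$$
y_i\in\mathcal L_i^r:=\operatorname{span}\{c_j:d(i,j)\le r\}.
$$

Let $P$ be a symmetric, stochastic, positive semi-definite matrix whose off-diagonal entries are supported on $\mathcal E$. Suppose that $\lambda_2(P)\le1-\gamma$, where $0<\gamma<1$. With $T_r$ the Chebyshev polynomial, the filter

$$
T_r\Big(\frac{2P}{1-\gamma}-I\Big)\Big/T_r\Big(\frac{1+\gamma}{1-\gamma}\Big)\tag{3}
$$

uses $r$ rounds and returns a $2e^{-2r\sqrt\gamma}$-average in $\ell_2$.

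## III. Lifted Mirror Averaging

Mirror averaging [1], [2] applies $\nabla\phi$, mixes the results with $P$, and maps back to $\mathcal X$. The mixing is linear and takes place in $\ell_q$. We insert a second change of variables so that it takes place in a Euclidean space.

Fix $\eta\in(0,1)$, and put $h=2q\ln(1/\eta)$ and $\Lambda=\eta^{2-q}$. Let $e_j$ be the standard basis of $\mathbb R^3$, indexed modulo $3$. For nonzero scalars $a,b$, define

$$
\begin{aligned}
\psi(a)&=a\Lambda^{J}e_J, & J&=\Big\lfloor\frac{q\ln|a|}{h}+\frac12\Big\rfloor,\\
\chi(b)&=b\big(\Lambda^{-K}e_K+\Lambda^{-K-1}e_{K+1}\big), & K&=\Big\lfloor\frac{p\ln|b|}{h}\Big\rfloor,
\end{aligned}
$$

and let $\psi(0)=\chi(0)=0$. For $z\in\mathbb R^3$, define

$$
V(a,z)=\sup_{b\in\mathbb R}\ \big\{ab-\langle z,\chi(b)\rangle-2\eta|b|^p\big\}.\tag{4}
$$

The method has three steps.

(a) *Lifting.* The integer $J$ acts as a floating-point exponent. It selects one of three channels and rescales $a$ to a size of roughly $|a|^{q/2}$.

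(b) *Euclidean averaging.* The nodes average the three channels.

(c) *Decoding.* Each node recovers each coordinate from a one-dimensional convex problem.

> **Algorithm 1: Lifted mirror averaging**
>
> **Input:** $c_i\in\mathbb R^n$ at node $i$, and $\varepsilon\in(0,1)$. Set $\eta=\varepsilon/8$ and $\delta=\eta^{3q/2-2}$.
>
> 1. Form $v_i=(\psi(c_i[l]))_{l=1}^n\in(\mathbb R^3)^n$.
> 2. Compute a $\delta$-average $z$ of $v$ in $\ell_2$.
> 3. Output $y_i[l]\in\operatorname{argmin}_a V(a,z_i[l])$ for each $l$.

Algorithm 2 places this step inside dual averaging, with the node selection of [1].

> **Algorithm 2: Stochastic dual averaging with lifting**
>
> **Input:** $T$, and $\omega\in(0,1]$ with $\omega m$ an integer. Set $\rho=\sqrt T/R$ and $c_i^0=0$.
>
> For $t=0,\dots,T-1$:
>
> 1. Apply Algorithm 1 to $c^t$ with accuracy $\omega/(6T)$, obtaining $y^t$. Set $x_i^t=\Pi(y_i^t)$.
> 2. Draw a fresh, uniformly random set $\mathcal S_{t+1}$ of $\omega m$ nodes.
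> 3. For $i\in\mathcal S_{t+1}$, set $c_i^{t+1}=c_i^t+g_i(x_i^t)/\omega$, where $g_i(x)\in\partial f_i(x)$. The other nodes keep $c_i^t$.
>
> **Output:** $\hat x_i=\frac1T\sum_{t<T}x_i^t$.

Two questions arise.

- Averaging mixes entries with different exponents in the same channel. Why can their mean still be recovered?
- Could a better linear filter achieve the same result?

## IV. Convergence

This section answers both questions. Complete proofs are in the Appendix.

**Assumption 1.**

(a) $1<p\le2$ and $q=p/(p-1)$.

(b) $P$ and $\gamma$ are as in Section II-C.

(c) $\mathcal X$ is compact and convex, $\phi$ is as in Section II-B, and $\|g_i(x)\|_q\le1$ on $\mathcal X$.

The first lemma shows that the pairing of $\ell_q$ with $\ell_p$ nearly factors through a Euclidean space.

**Lemma 1.** *Under Assumption 1(a), for all real $a,b$,*

$$
\|\psi(a)\|_2^2\le\Lambda|a|^q,\qquad \|\chi(b)\|_2^2\le2\Lambda^2|b|^p,
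$$

$$
|ab-\langle\psi(a),\chi(b)\rangle|\le\eta\,(|a|^q+|b|^p).\tag{5}
$$

The error in (5) vanishes when $|a|^q$ and $|b|^p$ are comparable. Otherwise, both products are small relative to the larger of the two. Since (5) can be averaged over $a$, the mean of the lifts approximately determines the mean of the data.

**Theorem 1 (Accelerated averaging).** *Under Assumption 1(a), Algorithm 1 returns an $\varepsilon$-average in $\ell_q$. If Assumption 1(b) also holds, step 2 can be carried out by (3) in*

$$
\big\lceil q\gamma^{-1/2}\ln(8/\varepsilon)\big\rceil
$$

*rounds, with three vectors per message. The same holds for symmetric matrices in the Schatten $q$-norm, with the matrix decoder of Appendix B.*

The proof uses only the Euclidean error bound of step 2. Any method that supplies this bound on a directed or time-varying network may replace (3).

**Corollary 1 (Iteration complexity).** *Under Assumption 1, Algorithm 2 satisfies*

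$$
\frac1m\sum_i\mathbb E F(\hat x_i)-F^\star\le\frac{2R}{\sqrt T},
$$

*using $\lceil q\gamma^{-1/2}\ln(48T/\omega)\rceil$ rounds per iteration.*

For linear costs $f_i(x)=\langle c_i,x\rangle$, as in the experiments of [1], one call to Algorithm 1 suffices. Indeed, a minimizer of $\langle y_i,\cdot\rangle$ over a subset of the unit $\ell_p$ ball has error at most $2\|y_i-\bar c\|_q$. The next theorem gives the matching lower bound.

**Theorem 2 (Optimality among all protocols).** *There are absolute constants $\gamma_0,\kappa>0$ with the following property. Let $1\le p\le2$, and let $\mathcal X$ be the unit $\ell_p$ ball or, when $p=1$, the probability simplex. Suppose that $\gamma\le\gamma_0$, $\varepsilon<1/4$, and*

$$
N:=\min\{(4\varepsilon)^{-q},\sqrt n\}\ge2^{18}.
$$

*Then there is a network of maximum degree $3$ satisfying Assumption 1(b) on which every protocol with at most $\kappa\gamma^{-1/2}\ln N$ rounds has*

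$$
\frac1m\sum_i\mathbb EF(x_i)-F^\star>\varepsilon
$$

*for some linear costs with $\|c_i\|_q\le1$.*

The proof gives each neighborhood a false coordinate that looks, locally, like the globally best one.

Combine Theorem 2 with Theorem 1, or with (3) at Euclidean accuracy $\varepsilon/(2\sqrt n)$. In the range of Theorem 2, with $\varepsilon\le1/8$ and $n\ge1/\varepsilon$, the worst-case round complexity of linear costs is then

$$
\Theta\big(\gamma^{-1/2}\min\{q\ln(1/\varepsilon),\ \ln n\}\big).
$$

In particular, the factor $\ln n$ is unavoidable on the simplex.

We turn to span schemes. Their behavior is controlled by a network with two nodes and complex data. For a complex vector $u$, let $u^*[l]=\overline{u[l]}\,|u[l]|^{q-2}$, and write $u\cdot v=\sum_l u[l]v[l]$. Let $S$ swap the two coordinates of $\mathbb C^2$. Define

$$
\zeta(t,\tau)=\frac{\cosh(\sigma t+\mathrm i\tau)}{\cosh t}.
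$$

Let $\Omega$ be the range of this function over real $t,\tau$, and let $\Omega_0$ be its compact part with $0\le t\le1$. Note that $[-1,1]\subset\Omega_0$.

**Lemma 2.** *Under Assumption 1(a), the following hold.*

*(a) $\Omega=\{(Su)\cdot u^*:u\in\mathbb C^2,\ \|u\|_q=1\}$.*

*(b) $\Omega$ lies in the rhombus $\mathcal R$ with vertices $\pm1$ and $\pm\mathrm i\tan\alpha$.*

*(c) There is $s_p\in(0,1]$ such that every polynomial of degree at most $r$, where $r\ge1$, that is bounded by $1$ on $\Omega_0$ is bounded by $3$ on the disc $|\zeta-1|\le\frac12s_p(2r)^{-1/\theta}$.*

Thus $\Omega$ has a corner of half-angle $\alpha$ at $1$. Although the eigenvalues of $P$ are real, a linear filter in $\ell_q$ must control this whole corner.

**Theorem 3 (The exact exponent of linear gossip).** *Let $1<p\le2$. There are constants $C_p,\kappa_p>0$ such that:*

*(a) For $\gamma\in(0,1)$ and $0<\varepsilon\le1/2$, there is a real polynomial $W$ of degree at most $C_p\gamma^{-\theta}\ln(1/\varepsilon)$ such that $W(P)c$ is an $\varepsilon$-average in $\ell_q$, for all data $c$ and all $P$ satisfying Assumption 1(b).*

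*(b) Let $k\ge2$, and let $P$ be the lazy random walk on $\{0,1\}^k$, whose gap is $\gamma=1/k$. For every $r\le\kappa_p\gamma^{-\theta}$, there are vectors with $\|c_j\|_q\le1$, in dimension at most $(4k+10)2^k$, such that*

$$
\|y-\bar c\|_q>\tfrac15\qquad\text{for every node $i$ and every }y\in\mathcal L_i^r.
$$

For (a), we approximate a resolvent of $P$ using the conformal map onto the exterior of $\mathcal R$. For (b), tensor powers of the two-node example turn distances into powers of $\zeta$. As in the polynomial method [16], a fast scheme would then yield a low-degree polynomial that changes too quickly near $1$.

**Corollary 2 (Barrier for mirror methods).** *Take the linear costs of Theorem 3(b) on the unit $\ell_p$ ball, with the standard mirror map. Every point $x_i=\Pi(y_i)$ with $y_i\in\mathcal L_i^r$ satisfies*

$$
F(x_i)-F^\star\ge\frac{2}{5q}\,10^{-q}.
$$

This covers the iterates of dual averaging and of mirror descent with mirror averaging, started at $0$, under any step sizes and any polynomial acceleration in the dual space. The multiplier update of BPDMM adds primal vectors to dual ones and may leave the span. Hence Corollary 2 does not apply to BPDMM itself, although Theorem 2 does.

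## V. Numerical Examples

The values below are computed from the formulas above; no simulation is involved.

| $p$ | $2$ | $3/2$ | $4/3$ | $10/9$ | $100/99$ |
|---|---|---|---|---|---|
| $q$ | $2$ | $3$ | $4$ | $10$ | $100$ |
| $\theta$ | $1/2$ | $0.561$ | $3/5$ | $0.709$ | $0.887$ |

As $p\to1$, the exponent tends to that of plain gossip.

Take $q=4$, a hypercube with $m$ nodes, large $n$, and a fixed small accuracy. The standard bounds of Section I give $O(\log m)$ and $O((\log m)^{3/2})$ rounds, so neither improves on the diameter. The best span scheme takes $\Theta((\log m)^{3/5})$ rounds, while Algorithm 1 takes $O((\log m)^{1/2})$. This comparison is asymptotic, and we do not claim a gain on small networks.

To illustrate the lift, take $q=4$, $\eta=0.1$ and $b=1$, so that $\chi(b)=(1,0.01,0)$.

| $a$ | $\psi(a)$ | $\langle\psi(a),\chi(b)\rangle$ |
|---|---|---|
| $0.5$ | $(0.5,0,0)$ | $0.5$ |
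| $0.02$ | $(0,0,2\cdot10^{-4})$ | $0$ |
| $2\cdot10^{-4}$ | $(0,2\cdot10^{-8},0)$ | $2\cdot10^{-10}$ |

The first entry is read exactly, the second is ignored, and the third is read with the wrong exponent. All three errors are below $\eta$.

## VI. Conclusions

In $\ell_p$ geometry, the optimal exponent of the spectral gap is $\theta$ for linear mixing and $1/2$ for general protocols. A three-channel lift attains the latter, with the optimal dependence on $p$ and on the accuracy.

Our optimality results concern averaging and linear costs. We do not claim that Algorithm 2 has the best dependence on accuracy for general convex costs. We also leave open whether every geometry with a bounded, strongly convex mirror map admits such a lift.

## References

[1] Y. Yu and B. Açıkmeşe, "Stochastic Bregman parallel direction method of multipliers for distributed optimization," arXiv preprint, 2019.

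[2] Y. Yu, B. Açıkmeşe, and M. Mesbahi, "Bregman parallel direction method of multipliers for distributed optimization via mirror averaging," *IEEE Control Systems Letters*, 2018.

[3] J. Duchi, A. Agarwal, and M. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Trans. Automatic Control*, 2012.

[4] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," *NeurIPS*, 2018.

[6] N. Kluger, A. Attia, and T. Koren, "Near-optimal decentralized stochastic convex optimization over networks," arXiv:2606.04757, 2026.

[7] Y. Wan, L. Xue, H. Bai, T. Wei, and M. Song, "Dimension-free decentralized nonsmooth nonconvex stochastic optimization," arXiv:2610.05789, 2026.

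[8] V. Liskevich and M. Perelmuter, "Analyticity of submarkovian semigroups," *Proc. Amer. Math. Soc.*, 1995.

[9] F. Weissler, "Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup," *J. Funct. Anal.*, 1979.

[10] G. Szegő, "Über einen Satz von A. Markoff," *Math. Z.*, 1925.

[11] A. Eskenazis and P. Ivanisvili, "Polynomial inequalities on the Hamming cube," *Probab. Theory Related Fields*, 2020.

[12] K.-C. Toh and L. N. Trefethen, "The Kreiss matrix theorem on a general complex domain," *SIAM J. Matrix Anal. Appl.*, 1999.

[13] J. Matoušek, "On embedding expanders into $\ell_p$ spaces," *Israel J. Math.*, 1997.

[14] G. Pisier, "Complex interpolation between Hilbert, Banach and operator spaces," *Mem. Amer. Math. Soc.*, 2010.

[15] N. Linial and A. Shraibman, "Lower bounds in communication complexity based on factorization norms," *Random Structures & Algorithms*, 2009.

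[16] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Computational Complexity*, 1994.

[17] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, 2006.

[18] T. Driscoll and L. N. Trefethen, *Schwarz–Christoffel Mapping*, Cambridge University Press, 2002.

## Appendix

### A. Lemma 1

We may assume $a,b\ne0$. Put $s=q\ln|a|$, $t=p\ln|b|$ and $\beta=\frac12-\frac1q$, so that $\Lambda=e^{\beta h}$.

Since $hJ\le s+h/2$, we have $\|\psi(a)\|_2\le e^{s/2+\beta h/2}$. Since $hK>t-h$, both nonzero entries of $\chi(b)$ have modulus at most $e^{t/2+\beta h}$. This gives the norm bounds.

If $J\in\{K,K+1\}$, then $\langle\psi(a),\chi(b)\rangle=ab$. Otherwise $|s-t|\ge h/2$. With $M=\max\{e^s,e^t\}$, and using $p\le q$,

$$
|ab|=e^{s/q+t/p}\le Me^{-|s-t|/q}\le\eta M.
$$

If in this case the inner product is nonzero, then $J\le K-2$ or $J\ge K+3$. Hence $|s-t|\ge3h/2$, and

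$$
|\langle\psi(a),\chi(b)\rangle|\le e^{(s+t)/2+3\beta h/2}\le Me^{-3h/(2q)}\le\eta M.
$$

The inner product is zero or has the sign of $ab$. The two therefore differ by at most $\eta M$. ∎

### B. Theorem 1

The function $V(\cdot,z)$ is convex, and it is finite by Lemma 1 and $p>1$. Taking $b=\pm1$ in (4) shows that it is coercive, so a minimizer exists.

Fix a node $i$ and a coordinate $l$. Write

$$
\bar a=\bar c[l],\quad M=\frac1m\sum_j|c_j[l]|^q,\quad z=z_i[l],\quad e=\|z-\bar v[l]\|_2.
$$

Averaging (5) over the nodes gives, for every $b$,

$$
\begin{aligned}
\bar ab-\langle z,\chi(b)\rangle&\le\eta M+\eta|b|^p+\sqrt2\,\Lambda e|b|^{p/2}\\
&\le\eta M+2\eta|b|^p+\frac{\Lambda^2e^2}{2\eta}.
\end{aligned}
$$

Thus $V(\bar a,z)\le\eta M+\Lambda^2e^2/(2\eta)$.

Let $d=y_i[l]-\bar a$. Because $\chi$ is odd, testing (4) at $b$ and at $-b$ gives

$$
db-4\eta|b|^p\le V(y_i[l],z)+V(\bar a,z)\le2V(\bar a,z).
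$$

Choose $b=\operatorname{sign}(d)(|d|/(8\eta))^{q-1}$. Then

$$
4\eta\Big(\frac{|d|}{8\eta}\Big)^q\le2\eta M+\frac{\Lambda^2e^2}{\eta}.
$$

Sum over $l$ and average over $i$. Step 2 and Lemma 1 give $|||z-\bar v|||_2^2\le\delta^2\Lambda|||c|||_q^q$. Since $\delta^2\Lambda^3=\eta^2$, we obtain

$$
|||y-\bar c|||_q^q\le\tfrac34(8\eta)^q|||c|||_q^q.
$$

For the stated number of rounds, $2e^{-2r\sqrt\gamma}\le2\eta^{2q}\le\delta$, so (3) implements step 2.

For symmetric matrices, apply $\psi$ and $\chi$ to the eigenvalues. If $A$ and $B$ have eigenpairs $(a_l,u_l)$ and $(b_j,w_j)$, then

$$
\operatorname{tr}f(A)g(B)=\sum_{l,j}f(a_l)g(b_j)\langle u_l,w_j\rangle^2.
$$

The weights are doubly stochastic. Hence Lemma 1 holds with trace inner products, $\operatorname{tr}|A|^q$ and $\operatorname{tr}|B|^p$. Make the same substitutions in (4), and decode by minimizing over symmetric matrices. The argument above then applies unchanged. ∎

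### C. Corollary 1

Let $x^t=\Pi(\bar c^t)$, and let $x^\star$ solve (1). Since $\|c_i^t\|_q\le T/\omega$, Theorem 1 and the Lipschitz property of $\Pi$ give

$$
\frac1m\sum_i\|x_i^t-x^t\|_p\le\frac1{6\rho}.\tag{6}
$$

The increment $g^t=\bar c^{t+1}-\bar c^t$ is the mean of the selected subgradients. So $\|g^t\|_q\le1$, and its conditional expectation is $\frac1m\sum_i g_i(x_i^t)$. By convexity and the Lipschitz bound,

$$
\langle g_i(x_i^t),x^t-x^\star\rangle\ge f_i(x^t)-f_i(x^\star)-2\|x_i^t-x^t\|_p.
$$

Take expectations in (2), use (6) once more to replace $F(x^t)$ by $F(x_i^t)$, and apply Jensen's inequality. The error is at most

$$
\frac{\rho R^2}{T}+\frac1{2\rho}+\frac3{6\rho}=\frac{2R}{\sqrt T}.\qquad∎
$$

### D. Theorem 2

We use the existence of cubic expanders [17]: for some absolute $\lambda>0$ and every even $M\ge4$, there is a $3$-regular graph $H$ on $M$ vertices whose second smallest Laplacian eigenvalue is at least $\lambda$.

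*The network.* Replace each edge of $H$ by a path with $L$ edges. The resulting graph has $m\ge ML$ nodes. Assign each node $i$ to a nearest vertex $u(i)$ of $H$. At most $2L$ nodes are assigned to any one vertex.

For a function $g$ on the nodes, let $\mathcal D$ be the sum of its squared differences over the edges, and let $g_0$ be its mean on $H$. Cauchy–Schwarz along each path gives

$$
\sum_{u\in H}(g_u-g_0)^2\le\frac{L\mathcal D}{\lambda},\qquad \sum_i(g_i-g_{u(i)})^2\le L^2\mathcal D.
$$

Hence $\sum_i(g_i-g_0)^2\le(2+4/\lambda)L^2\mathcal D$. Let $P$ be $I$ minus one sixth of the Laplacian. It is stochastic and positive semi-definite, and its gap is at least $\gamma_0/L^2$ for an absolute $\gamma_0$. Choose

$$
L=\lfloor\sqrt{\gamma_0/\gamma}\rfloor,\quad k=\lfloor\log_2N\rfloor-8,\quad s=6\cdot2^k,\quad M=1250s^2.
$$

Then $s\le N/36$, so $M<n$. Also $k\ge\frac12\log_2N$. It suffices to rule out $kL$ rounds.

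*The costs.* Let $B_u=\{i:d_H(u(i),u)\le k+1\}$. Each node lies in fewer than $s$ of these sets, and $B_{u(i)}$ contains every node within distance $kL$ of $i$.

Put $a=s^{-1/q}\ge4\varepsilon$. Use one coordinate labeled $0$ and one for each $u\in H$, with

$$
c_i[0]=-a,\qquad c_i[u]=-a\,\mathbf 1\{i\in B_u\}.
$$

All remaining coordinates are zero. Then $\|c_i\|_q\le1$ and $F^\star\le-a$.

The fractions $\pi_u=|B_u|/m$ satisfy $\pi_u\le2s/M$ and $\sum_u\pi_u\le s$. Thus $\|\pi\|_q\le\|\pi\|_2\le1/25$, and

$$
F(x)-F^\star\ge a\big(1-x[0]-\tfrac1{25}\big)\qquad(x\in\mathcal X).
$$

Now relabel the coordinates by a uniformly random permutation. Coordinates $0$ and $u(i)$ agree on all the data that can reach node $i$. Exchanging their labels leaves its view unchanged, so

$$
\mathbb E\,x_i[0]=\tfrac12\mathbb E\big(x_i[0]+x_i[u(i)]\big)\le2^{1/q-1}\le2^{-1/2}.
$$

The expected error of every node therefore exceeds $a/4\ge\varepsilon$. Some fixed permutation has average error above $\varepsilon$. ∎

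### E. Lemma 2

(a) A vector with two nonzero entries is a multiple of $(e^{t/q},e^{-t/q+\mathrm i\tau})$. After normalization, substitution gives $(Su)\cdot u^*=\zeta(t,\tau)$. A vector with a zero entry gives $0\in\Omega$.

(b) If $\alpha=0$, then $\Omega=[-1,1]$. Otherwise, Cauchy–Schwarz in $(\cos\tau,\sin\tau)$ gives

$$
\sin\alpha\,|\operatorname{Re}\zeta|+\cos\alpha\,|\operatorname{Im}\zeta|\le\frac{\sqrt{\sigma^2+\sinh^2\sigma t}}{\cosh t}\le\sigma,
$$

where we used $|\sinh\sigma t|\le\sigma|\sinh t|$. The resulting inequality defines $\mathcal R$.

(c) Let $W$ be such a polynomial, and put $s=1-\zeta$. We first show that $|W|\le1$ on a *lens*: the region between two circular arcs from $s=0$ to $s=s_p$, each meeting the chord at angle $\alpha$. For $\alpha=0$, the lens is the segment $[0,1]$ and there is nothing to prove.

Let $\alpha>0$. For fixed $t\in(0,1]$, the curve $\zeta(t,\cdot)$ is an ellipse symmetric about the real axis. By the maximum principle, $|W|\le1$ inside it. Moreover,

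$$
1-\zeta(t,t\cos\alpha)=t^2e^{-\mathrm i\alpha}\cos\alpha+O(t^4).
$$

So for some $X_0,C>0$ depending only on $p$, we have $|W|\le1$ at every $s=X+\mathrm iY$ with

$$
0\le X\le X_0,\qquad |Y|\le X\tan\alpha-CX^2.
$$

The upper arc of the lens is a concave graph of curvature $2\sigma/s_p$. It therefore satisfies $Y\le X\tan\alpha-\sigma X^2/s_p$. Taking $s_p=\min\{1,X_0,\sigma/C\}$ proves the claim.

The function $w(s)=(s/(s-s_p))^\theta$ maps the exterior of the lens conformally onto the right half-plane, with $w(\infty)=1$. Hence $\Phi=(1+w)/(1-w)$ has no zeros there, has a simple pole at infinity, and has boundary modulus $1$. The maximum principle for $W/\Phi^r$ gives $|W|\le|\Phi|^r$ outside the lens.

If $|s|\le\frac12s_p(2r)^{-1/\theta}$, then $|w|\le1/(2r)$. Consequently $|W|\le\big(\frac{2r+1}{2r-1}\big)^r\le3$. ∎

### F. Theorem 3(a)

Matrix norms in this proof are operator norms on complex $\ell_q^m$. Let $E=\mathbf 1\mathbf 1^\top/m$.

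*A resolvent bound.* For $\|u\|_q=1$, the symmetry of $P$ gives

$$
(Pu)\cdot u^*=\frac12\sum_{i,j}P_{ij}\big(u[j]u^*[i]+u[i]u^*[j]\big).
$$

By Lemma 2(a), this is a convex combination of points of $\Omega$, with weights $\frac12P_{ij}(|u[i]|^q+|u[j]|^q)$. It therefore lies in $\mathcal R$. Since $\|(zI-P)u\|_q\ge|z-(Pu)\cdot u^*|$, we get

$$
\|(zI-P)^{-1}\|\le1/\operatorname{dist}(z,\mathcal R)\qquad(z\notin\mathcal R).\tag{7}
$$

Let $\Psi$ map $\{|w|>1\}$ conformally onto the exterior of $\mathcal R$, with $\Psi(\infty)=\infty$ and $\Psi(1)=1$. The exterior Schwarz–Christoffel formula [18] and symmetry give

$$
\Psi'(w)=b\,(1-w^{-2})^a(1+w^{-2})^{1-a},\qquad a=1-\frac{2\alpha}{\pi}=\frac1\theta-1,
$$

where $b>0$ depends only on $p$.

Koebe's quarter theorem gives $\operatorname{dist}(\Psi(w),\mathcal R)\ge\frac14(|w|-1)|\Psi'(w)|$. By (7), the function

$$
G(w)=w\Psi'(w)(\Psi(w)I-P)^{-1}=\sum_{j\ge0}Q_j(P)w^{-j}
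$$

satisfies $\|G(w)\|\le4|w|/(|w|-1)$. Expanding the resolvent at infinity shows that $Q_j$ is a real polynomial of degree at most $j$, depending only on $\Psi$.

*The resolvent approximates the mean.* Put

$$
\xi=\min\{1,(\gamma/(128bq))^\theta\},\qquad w_0=1+\xi,\qquad \nu=\Psi(w_0)-1.
$$

Integrating $\Psi'$ over $[1,w_0]$ gives

$$
\nu\le2\xi\Psi'(w_0),\qquad \nu\le4b\xi^{1/\theta}\le\frac{\gamma}{32q}.
$$

The matrix $P^j-E$ has norm at most $(1-\gamma)^j$ on $\ell_2$ and at most $2$ on $\ell_\infty$. By Riesz–Thorin interpolation, $\|P^j-E\|\le2e^{-2\gamma j/q}$. Hence

$$
A:=\frac{\nu\,G(w_0)}{w_0\Psi'(w_0)}=\sum_{j\ge0}\frac{\nu}{(1+\nu)^{j+1}}P^j
$$

satisfies $\|A-E\|\le2\nu q/\gamma\le1/16$.

*A polynomial approximates the resolvent.* Define

$$
U=\frac{\nu}{w_0\Psi'(w_0)}\cdot\frac1r\sum_{l=1}^{r}\sum_{j<l}Q_jw_0^{-j}.
$$

Write $w=(1+\xi/2)e^{\mathrm i\tau}$ and $v=w/w_0$. Cauchy's formula for the coefficients of $G$ gives

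$$
A-U(P)=\frac{\nu}{w_0\Psi'(w_0)}\int_0^{2\pi}G(w)\,\frac{v(1-v^r)}{r(1-v)^2}\,\frac{d\tau}{2\pi}.
$$

The mean of $|1-v|^{-2}$ over the circle is $(1-|v|^2)^{-1}\le4/\xi$. Therefore

$$
\|A-U(P)\|\le2\xi\cdot\frac{12}{\xi}\cdot\frac2r\cdot\frac4\xi=\frac{192}{r\xi}.
$$

With $r=\lceil3072/\xi\rceil$, we obtain $\|U(P)-E\|\le1/8$. Applying this to $\mathbf 1$ gives $|U(1)-1|\le1/8$.

The polynomial $W_0=U+1-U(1)$ thus satisfies $W_0(1)=1$ and $\|W_0(P)-E\|\le1/4$. Since $W_0(P)^j-E=(W_0(P)-E)^j$, we may take $W=W_0^{\lceil\log_4(1/\varepsilon)\rceil}$ and apply it to each coordinate. ∎

### G. Theorem 3(b)

Set $\kappa_p=\frac12(s_p/384)^\theta$ and $g(\zeta)=((1+\zeta)/2)^k$. By Lemma 2(a) and Hölder's inequality, $|g|\le1$ on $\Omega$.

*No low-degree approximation exists.* Suppose that a polynomial $W$ of degree at most $r$ satisfies $|W-g|<1/3$ on $\Omega_0$. Since $g(1)=1$ and $0\le g(1-4/k)\le e^{-2}$,

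$$
|W(1)-W(1-4/k)|>\tfrac13-e^{-2}>\tfrac16.
$$

This is impossible if $r=0$. If $1\le r\le\kappa_pk^\theta$, the disc in Lemma 2(c) has radius at least $192/k$, and $|W|\le4$ on it. Schwarz's lemma then bounds the same difference by $8\cdot4/192=1/6$, a contradiction.

*A dual certificate.* Consider the convex hull in $\mathbb C^{r+2}$ of the compact set

$$
\{\beta\,(1,\zeta,\dots,\zeta^r,g(\zeta)):|\beta|=1,\ \zeta\in\Omega_0\}.
$$

It contains $(0,\dots,0,1/3)$. Otherwise, separation would give complex numbers $b_l,b$ with $|\sum_l b_l\zeta^l+bg(\zeta)|<|b|/3$ on $\Omega_0$, which we have just excluded.

By Carathéodory's theorem, there are at most $2r+5$ triples $(\lambda_\nu,\beta_\nu,\zeta_\nu)$, with convex weights $\lambda_\nu$ and $|\beta_\nu|=1$, such that

$$
\sum_\nu\lambda_\nu\beta_\nu\zeta_\nu^l=0\quad(0\le l\le r),\qquad
\sum_\nu\lambda_\nu\beta_\nu g(\zeta_\nu)=\tfrac13.\tag{8}
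$$

*The data.* By Lemma 2(a), choose unit vectors $u_\nu$ with $(Su_\nu)\cdot u_\nu^*=\zeta_\nu$. For $i,j\in\{0,1\}^k$, define

$$
C_j=\bigoplus_\nu\lambda_\nu^{1/q}\bigotimes_{l=1}^kS^{j_l}u_\nu,\qquad
X_i=\bigoplus_\nu\lambda_\nu^{1/p}\beta_\nu\bigotimes_{l=1}^kS^{i_l}u_\nu^*.
$$

Then $\|C_j\|_q=\|X_i\|_p=1$, and

$$
C_j\cdot X_i=\sum_\nu\lambda_\nu\beta_\nu\zeta_\nu^{d(i,j)}.
$$

The mean of $\zeta^{d(i,j)}$ over $j$ is $g(\zeta)$. By (8), this pairing vanishes when $d(i,j)\le r$, and its mean over $j$ is $1/3$.

Finally, put $c_j=(\operatorname{Re}C_j,\operatorname{Im}C_j)$ and $w_i=(\operatorname{Re}X_i,-\operatorname{Im}X_i)$. Then $\|c_j\|_q\le1$ and $\|w_i\|_p\le\sqrt2$. The functional $w_i$ vanishes on $\mathcal L_i^r$ and equals $1/3$ at $\bar c$. The distance from $\bar c$ to $\mathcal L_i^r$ is thus at least $1/(3\sqrt2)>1/5$. Since $r\le k$, the dimension is at most $(4k+10)2^k$. ∎

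### H. Corollary 2

Since $0\in\mathcal L_i^r$, we have $1/5<\|\bar c\|_q\le1$. Also $F^\star=-\|\bar c\|_q$. If $y_i=0$, then $x_i=0$ and the claim follows.

Otherwise, put $u=\bar c/\|\bar c\|_q$ and $v=y_i/\|y_i\|_q$. The mirror map is radial, so $x_i=-tv^*$ for some $t\in[0,1]$. Theorem 3(b) gives $\|u-v\|_q\ge1/5$. Clarkson's inequality states that

$$
\Big\|\frac{u+v}2\Big\|_q^q+\Big\|\frac{u-v}2\Big\|_q^q\le1.
$$

It follows that $\langle u,v^*\rangle\le\|u+v\|_q-1\le1-2\cdot10^{-q}/q$. Hence

$$
F(x_i)-F^\star=\|\bar c\|_q\big(1-t\langle u,v^*\rangle\big)\ge\frac{2}{5q}\,10^{-q}.\qquad∎
$$
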